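\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\JEB}{J_{\mathrm{EB}}}

\begin{document}
\title{Deadline Exponents of Opportunistic Access with I.I.D. Traffic:
Effective Bandwidth Loses up to a Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability that a secondary user misses a long packet deadline is
minimized over all sensing and transmission policies. The channels are
finite-state, partially observed and Markov, and any slot may be lost.
The arrivals are bounded, i.i.d., not constant, and strictly
supportable under average collision constraints. The standard design
maximizes effective bandwidth and matches it to the traffic. It is
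shown that the resulting decay exponent is optimal among policies that
do not depend on the deadline, but not in general. A causal policy that
knows the deadline does strictly better if and only if an explicit
supporting line condition fails. The exponent grows by at most a factor
of two, and two is the best constant. When the arrivals are known in
advance, the optimal exponent is determined exactly: the single quality
of service parameter of the classical theory becomes a mixture of
parameters, with one matching inequality for each subset of the
mixture. When the supporting line condition fails, the optimal causal
exponent is bounded but not determined.
\\[0.2em]
{\em Index terms}---Deadline violation probability, effective
bandwidth, opportunistic access, large deviations, risk sensitive
control.
\end{abstract}

\section{Introduction}
We study how rarely a secondary user of a multichannel cognitive
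network can miss a packet deadline. The user sees only the channels
that it senses, a primary user may reclaim a channel at any time, and
collisions must stay below a prescribed rate. The service process of
the user is therefore shaped by its own policy.

Chen, Tong and Zhao \cite{CTZ} approach this problem by maximizing the
effective bandwidth of the service process. Their channels are
identical, and a constant arrival rate lets them pass from backlog to
delay. For random traffic there is a standard way to make the same
passage \cite{Kelly,GW,WN,Survey}. Let $\Lambda$ be the log moment
generating function of the arrivals in one slot. Let
$\phi(\theta)/\theta$ be the largest effective bandwidth that any
policy offers at quality of service (QoS) parameter $\theta>0$. One
solves
\begin{equation}\label{eq:match}
\Lambda(\theta^*)=\phi(\theta^*)=:\JEB
\end{equation}
and uses the policy that is best at $\theta^*$. A deadline of $d$ slots
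is then missed with probability about $e^{-\JEB d}$.

Is an effective bandwidth optimal policy really delay optimal? We show
that it need not be, decide exactly when it is, and find the worst
possible loss.

Two effects combine to beat (\ref{eq:match}). First, the best sensing
policy may depend on $\theta$. A fast, unreliable channel is preferred
at small $\theta$, and a slow, reliable one at large $\theta$. Then
$\phi$ is an upper envelope of concave functions and need not be
concave. Second, a known deadline provides foresight at no cost, because
the packets that fall due in the next $d$ slots have already arrived.
The user can inspect them and choose its QoS parameter accordingly.

\subsection{Summary of Results and Contribution}
We consider one secondary user with bounded, nonconstant i.i.d.
arrivals. The channels may be heterogeneous and correlated. We assume
that every slot can be lost, in the sense of (A1) below, and that the
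collision constraints leave the traffic strictly supportable.

First, we find the exact optimal exponent when the deadline and the
arrivals are known in advance. It is
\begin{equation}\label{eq:Jstar}
J^*=\sup\sum_{j=1}^k w_j\phi(\theta_j),
\end{equation}
where the supremum is over finite lists of $w_j>0$, $\theta_j>0$ with
$\sum_jw_j\le1$ such that
\begin{equation}\label{eq:subset}
\Lambda\Big(\sum_{j\in K}w_j\theta_j\Big)\le\sum_{j\in K}w_j\phi(\theta_j)
\quad\forall K\subseteq\{1,\dots,k\}.
\end{equation}
We call such a list a \emph{feasible mixture}, and the sum in
(\ref{eq:Jstar}) its \emph{value}. The classical formula
(\ref{eq:match}) is the case $k=1$, $w_1=1$. This setting describes,
for instance, stored video whose frame sizes are known and which may be
sent at most $d$ slots ahead of playback.

Second, we settle when (\ref{eq:match}) is optimal for causal policies.
It is optimal if and only if $\phi$ has a supporting line at $\theta^*$
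over those parameters whose effective bandwidth lies between
$\Lambda'(0)$ and $\Lambda'(\theta^*)$. Hence it is optimal for every
traffic law in our class if and only if $\phi$ is concave. Concavity
holds whenever one policy is best for all $\theta$, which is the
property asserted in \cite{CTZ} for identical channels.

Third, we prove that $J^*\le2\JEB$, and that causal policies on two
memoryless channels come arbitrarily close to this ratio. On the
exponential scale, the miss probability of the standard design can thus
be nearly the square root of the optimum. Knowledge of the deadline is
essential. No single policy beats $\JEB$ for all large $d$, even if it
knows all future arrivals.

We do not obtain a formula for the optimal causal exponent when it
exceeds $\JEB$. It can be strictly smaller than $J^*$.

\subsection{Related Work}
The closest work is \cite{CTZ}, which poses the maximization of
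effective bandwidth over sensing and transmission policies under
collision constraints. Our policy meets the constraints by being
cautious unless it has fallen behind. This idea comes from their debt
based transmission rule. We use none of their theorems.

Formula (\ref{eq:match}) is classical for a given service process
\cite{GW,WN}. Maximizing effective bandwidth, also called effective
capacity, is a common design principle. See \cite{TZ} and the survey
\cite{Survey}. Optimality of tail exponents among general policies was
proved by Stolyar and Ramanan \cite{SR} for delays at a fixed server,
and by Stolyar \cite{Stolyar} for queue lengths with fully observed
channels. Gopalan, Caramanis and Shakkottai \cite{GCS} treat queue
lengths when disjoint subsets of memoryless channels are sampled. There,
as here, the cost of a rare event depends on the sampling decisions.
These papers fix a policy and let the threshold grow, so the gain
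studied here does not arise. Delay rate functions for many channels and
a fixed deadline \cite{QJSS} concern a different limit. Sahai
\cite{Sahai} studies fixed delay exponents of feedback codes for a
constant rate source. Spencer, Sudan and Xu \cite{SSX} show the value
of future information for admission control in heavy traffic.

Three ideas in the proofs have known antecedents.
Lemma~\ref{lem:cross} steers an average into a convex set, as in
Blackwell's approachability \cite{Blackwell}. The constraints
(\ref{eq:subset}) form a majorization condition, and
Lemma~\ref{lem:dual} parallels the duality for such conditions in
\cite{DM}. The constant two is familiar from the fact that a
nondecreasing function with $\phi(\theta)/\theta$ nonincreasing is at
least half of its concave envelope \cite{BS}.

\section{Network Model}
There are $N$ primary users. The joint channel state $X_t$ in slot
$t=1,2,\dots$ is a stationary Markov chain on a finite set, and its
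transitions do not depend on the secondary user. In slot $t$ the
secondary user takes an action $u_t$ from a finite set. This produces
an observation $Y_t$ in a finite set and collision indicators
$\chi_{i,t}\in\{0,1\}$, $1\le i\le N$. Given $(X_t,u_t)$, the triple
$(Y_t,\chi_t,X_{t+1})$ has a fixed law and is independent of the past,
of all arrivals, and of the user's random seed. The slot can carry
$R_t=R(u_t,Y_t)\in\{0,\dots,\bar R\}$ packets. Dummy packets are sent
if the queue runs out during a transmission.

\smallskip\noindent{\bf (A1)} There is $\kappa>0$ such that for every
state $x$ and action $u$, some observation $y$ has $R(u,y)=0$ and
\[
\Pr[Y_t=y,\,X_{t+1}=x'\mid X_t=x,\,u_t=u]\ge\kappa\quad\forall x'.
\]
Independent continuous time on-off channels, as in \cite{CTZ}, satisfy
(A1) with any positive transition rates and any bounded packet rates.
The observation $y$ is ``busy'', ``idle, but the transmission
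collided'', or ``idle, no transmission''.

The numbers of packets arriving in different slots are i.i.d. on
$\{0,\dots,\bar A\}$ and not constant. Their mean is $a$ and their log
moment generating function is $\Lambda$, which is strictly convex. Let
$A(t)$ count the arrivals through slot $t$, with $A(t)=0$ for $t\le0$,
and let $S(t)=R_1+\dots+R_t$. We write $A(s,t]=A(t)-A(s)$, and likewise
for $S$. Packets are served in order and are never dropped, so the
departures satisfy $D(0)=0$ and
\[
D(t)=\min\{D(t-1)+R_t,\;A(t-1)\}.
\]
Deadline $d$ is \emph{missed} at time $t$ if $D(t)<A(t-d)$.

\subsection{Effective Bandwidth}
An $n$-slot \emph{rule} chooses $n$ actions using only the observations
made since it started. For $\theta\ge0$ define
\[
Z_n(\theta)=\min_{\text{rules}}\sum_x\E_x e^{-\theta S(n)},\quad
\phi(\theta)=-\lim_{n\to\infty}\frac{\log Z_n(\theta)}{n},
\]
where $\E_x$ refers to the initial state $x$, which is not revealed to
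the rule. The minimum is attained by a deterministic rule. The optimal
effective bandwidth is $\EB(\theta)=\phi(\theta)/\theta$. We impose no
collision constraint in this definition, which can only favor the
benchmark $\JEB$. The least concave majorant of $\phi$ on $[0,\infty)$
is denoted by $\hat\phi$.

\subsection{Collision Constraints}
A policy is \emph{admissible} if
\begin{equation}\label{eq:coll}
\limsup_{n\to\infty}\frac1n\E\sum_{t=1}^n\chi_{i,t}\le\gamma_i,
\qquad1\le i\le N.
\end{equation}
The normalizing constant used in \cite{CTZ} is absorbed in $\gamma_i$.
We assume that the traffic is strictly supportable.

\smallskip\noindent{\bf (A2)} Some policy that ignores the arrivals has
$\liminf_n\E S(n)/n>a$ and satisfies (\ref{eq:coll}) strictly.

\smallskip
By Lemma~\ref{lem:basic} below, $\EB$ is continuous and nonincreasing,
exceeds $a$ near zero, and tends to zero at infinity. The ratio
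$\Lambda(\theta)/\theta$ increases strictly from $a$. So
(\ref{eq:match}) has a unique positive root $\theta^*$, and
\[
a<\EB(\theta^*)<\lambda:=\Lambda'(\theta^*).
\]

\subsection{Opportunistic Access Policy}
A policy with \emph{lookahead} $\ell\in[0,\infty]$ chooses $u_t$ from a
random seed, its past actions and observations, and the arrivals in
slots up to $t-1+\ell$. It is \emph{causal} if $\ell=0$. Let $\Pi_\ell$
be the set of admissible policies with lookahead $\ell$, and put
\begin{align*}
P_d(\pi)&=\limsup_{t\to\infty}\Pr[D(t)<A(t-d)],\\
J(h)&=\liminf_{d\to\infty}-\frac1d\log\inf_{\pi\in\Pi_{hd}}P_d(\pi).
\end{align*}
The policy here may depend on $d$. Thus $J(0)$ is the optimal causal
exponent, and $J(\infty)$ is the optimal exponent when all arrivals are
known. Our upper bounds on $J(h)$ also hold with $\limsup$ in place of
$\liminf$. The exponent of a \emph{fixed} policy $\pi$ is
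$\liminf_d-d^{-1}\log P_d(\pi)$.

\section{Optimal Deadline Exponents}

\subsection{Deadline Aware Sensing Policy}
The deadline aware sensing (DAS) policy is built from a feasible
mixture. Early in a busy period it uses a rule that respects the
collision constraints. If the busy period goes on, it uses the best
rule for a parameter just below $\theta^*$. When the oldest packet has
only $\epsilon d$ slots left, DAS inspects the packets that will fall
due next. For each $\theta_j$ it computes a Chernoff bound on missing
one of their deadlines, and it adopts the rule with the smallest bound.
Section~\ref{sec:das} gives the full definition. DAS supplies all lower
bounds in the following theorem.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item Every fixed policy, with any lookahead, has exponent at most
$\JEB$. Fixed admissible causal policies come arbitrarily close to
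$\JEB$.
\item $\lim_{h\to\infty}J(h)=J(\infty)=J^*$.
\item $\JEB\le J(0)\le\min\{J^*,\hat\phi(\theta^*)\}$, and
$J^*\le2\JEB$.
\item The following are equivalent: (a) $J(0)=\JEB$; (b) $J^*=\JEB$;
(c) some line through $(\theta^*,\phi(\theta^*))$ lies on or above
$\phi$ throughout the open interval
\[
\Theta=\{\theta>0:\ a<\EB(\theta)<\lambda\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dich}
Assume (A1) and (A2). If $\phi$ is concave, then $\JEB=J(0)=J(\infty)$.
If it is not, then on the same channels and with the same $\gamma_i$,
some arrival law satisfying (A2) has $\JEB<J(0)<J(\infty)$.
\end{corollary}

Theorem~\ref{thm:sharp} in Section~\ref{sec:ex} shows that the factor
two cannot be improved. We prove Theorem~\ref{thm:main} through a
sequence of lemmas. Throughout, $\F_t$ is generated by the
\emph{entire} arrival sequence, the actions and outcomes through slot
$t$, and $X_1,\dots,X_{t+1}$.

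\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item The limit $\phi$ exists. It is nondecreasing and
$\bar R$-Lipschitz, with $\phi(0)=0$ and $\phi\le\log(1/\kappa)$. The
function $\EB$ is nonincreasing.
\item For every policy, $t\ge0$, $L\ge1$ and $\theta\ge0$,
\begin{equation}\label{eq:lower}
\E[e^{-\theta S(t,t+L]}\mid\F_t]\ge\kappa e^{-L\phi(\theta)}.
\end{equation}
This remains true if we also condition on the seed.
\item There are $c_0>a$, $\gamma_i'<\gamma_i$ and a randomized
$L_0$-slot \emph{base rule} with the following properties. From every
state it causes at most $\gamma_i'L_0$ expected collisions with primary
user $i$, and $\E_xe^{-\theta S(L_0)}\le e^{-\theta c_0L_0}$ for all
small $\theta>0$. In particular $\EB(\theta)\ge c_0$ for small $\theta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Running one optimal rule after another gives $Z_{m+n}\le Z_mZ_n$. By
Fekete's lemma the limit exists and $Z_n\ge e^{-n\phi}$. Monotonicity
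and the Lipschitz bound follow from $0\le S(n)\le\bar Rn$, and (A1)
gives $Z_n\ge\kappa^n$. For $0<r<1$, Jensen's inequality bounds
$Z_n(r\theta)$ by the number of states times $Z_n(\theta)^r$. Hence
$\phi(r\theta)\ge r\phi(\theta)$, which proves part 1.

Given $\F_t$ and the seed, the policy is a deterministic rule. Keep
only the outcome $y$ of (A1) in slot $t+1$. The expectation in
(\ref{eq:lower}) is then at least
$\kappa Z_{L-1}\ge\kappa e^{-L\phi}$. This proves part 2.

For part 3, take a fixed action for $m$ slots and then run the policy
of (A2) for $n$ slots. By (A1), the state after $m$ slots is within
$(1-\kappa)^m$ of stationarity in total variation. Choose $m$ large,
then $n$ much larger, and let $L_0=m+n$. From every state, the mean
service per slot exceeds some $c_0>a$ and the collision rates are at
most some $\gamma_i'<\gamma_i$. The moment bound follows from
$e^{-z}\le1-z+z^2/2$ for $z\ge0$. Repeating the rule gives the bound on
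$\EB$.
\end{IEEEproof}

\subsection{Performance of DAS}\label{sec:das}

\begin{lemma}\label{lem:ach}
For every feasible mixture with value $v$ there is an integer $H$ such
that
\[
J(h)\ge(1-\epsilon)\JEB+\epsilon v
\quad\text{if }\ 0<\epsilon<\min\Big\{1,\frac{1+h}{1+H}\Big\}.
\]
Moreover, fixed admissible causal policies have exponents arbitrarily
close to $\JEB$ or larger.
\end{lemma}

\begin{IEEEproof}
\emph{Constants.} Taking $K=\{j\}$ in (\ref{eq:subset}) shows that
$\EB(\theta_j)>a$. Choose $c>a$ smaller than $c_0$, $\EB(\theta^*)$ and
all $\EB(\theta_j)$. Choose $\theta_0>0$ smaller than $\theta^*/2$ and
all $\theta_j$, such that Lemma~\ref{lem:basic}(3) applies at
$\theta_0$ and $\beta:=c\theta_0-\Lambda(\theta_0)>0$. Fix an integer
$H$ with $\beta H\ge\max\{v,\JEB\}$.

Now take $\theta'\in(\theta^*/2,\theta^*)$. Let $\delta>0$ be so small
that $\phi(\theta')-\delta>\Lambda(\theta')$ and
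$\phi(\theta)-\delta\ge c\theta$ for
$\theta\in\{\theta',\theta_1,\dots,\theta_k\}$. Put
$\psi(\theta)=L(\phi(\theta)-\delta)$, where $L$ is a multiple of $L_0$
so large that $Z_L(\theta)\le e^{-\psi(\theta)}$ for these $\theta$.

Divide time into frames of $L$ slots, and write $A_n=A(nL)$ and
$S_n=S(nL)$. A frame in \emph{mode $\theta$} uses a rule attaining
$Z_L(\theta)$. If frame $n+1$ is in mode $\theta$, then
\begin{equation}\label{eq:mode}
\E[e^{-\theta(S_{n+1}-S_n)}\mid\F_{nL}]\le e^{-\psi(\theta)}.
\end{equation}
A frame in \emph{base mode} repeats the base rule with fresh random
bits. By Jensen's inequality, every mode satisfies
\begin{equation}\label{eq:all}
\E[e^{-\theta_0(S_{n+1}-S_n)}\mid\F_{nL}]\le e^{-\theta_0cL}.
\end{equation}
Below, $C$ denotes constants that depend on neither $d$ nor time.

\emph{The policy.} Let $d_2=\lfloor\epsilon d/L\rfloor$ and
$d_1=\lfloor d/L\rfloor-1-d_2$. Let $g\ge1$ be an integer chosen below,
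and let $d$ be so large that $d_1\ge g$. Define $D_0=0$ and
\[
D_n=\min\{D_{n-1}+S_n-S_{n-1},\;A_{n-1}\}.
\]
By induction $D_n\le D(nL)$. So a miss at time $t$ implies
\begin{equation}\label{eq:miss}
D_n<A_{n-d_1-d_2},\qquad n=\lfloor t/L\rfloor.
\end{equation}
Call frame $n\ge0$ \emph{clear} if $D_n=A_{n-1}$, and \emph{late} if
$D_n<A_{n-d_1}$. A late frame is not clear. If $m$ is the last clear
frame up to $n$, then
\begin{equation}\label{eq:busy}
D_n=A_{m-1}+S_n-S_m,
\end{equation}
and $n$ can be late only if $n-m\ge d_1$.

If $n$ is not late, DAS runs frame $n+1$ in base mode when $n-m<g$, and
in mode $\theta'$ otherwise. If $n$ is late, let $p$ be the first frame
of the current run of late frames, and put
\begin{align*}
B_p(i)&=A_{p-d_1+i}-A_{p-d_1},\\
V_j&=\min_{0\le i\le Hd_2}\big[(d_2+i)\psi(\theta_j)-\theta_jB_p(i)\big].
\end{align*}
DAS then uses mode $\theta_j$, where $j$ is the first index maximizing
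$V_j$. This choice is the same throughout the run. It needs lookahead
at most $\max\{0,(Hd_2-d_1)L\}$, which is at most $hd$ for large $d$ by
the assumption on $\epsilon$.

\emph{Busy periods and collisions.} If $m<n$ is the last clear frame up
to $n$, then $S_n-S_m<A_{n-1}-A_{m-1}$. Apply (\ref{eq:all}) given the
arrivals, and then average over them. This gives
\begin{equation}\label{eq:long}
\Pr[m\text{ is the last clear frame up to }n]\le e^{-\beta L(n-m)}.
\end{equation}
The collision rate with primary user $i$ is therefore at most
$\gamma_i'+\sum_{j\ge g}e^{-\beta Lj}$. We fix $g$, independently of
$d$, so that this is below $\gamma_i$ for every $i$. Then DAS is
admissible.

\emph{Becoming late.} Consider the event that $m$ is clear, $q$ is the
first late frame after $m$, and no frame between them is clear. Then
$q\ge m+d_1$, the frames $m+g+1,\dots,q$ are in mode $\theta'$, and
(\ref{eq:busy}) gives $S_q-S_{m+g}<A_{q-d_1}-A_{m-1}$. By
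(\ref{eq:mode}), the probability of this event given the arrivals is at
most
\[
F_{m,q}=\exp\{\theta'(A_{q-d_1}-A_{m-1})-(q-m-g)\psi(\theta')\}.
\]
Since $\psi(\theta')>L\Lambda(\theta')$, a geometric sum gives
\begin{equation}\label{eq:F}
\sum_{m\le q-d_1}\E F_{m,q}\le Ce^{-d_1\psi(\theta')}.
\end{equation}

This already proves the last claim of the lemma. Consider the causal
policy that uses base mode when $n-m<g$ and mode $\theta'$ otherwise.
It is admissible and does not depend on $d$. The same estimate, with
$q=n$ and with $d_1+d_2$ in place of $d_1$, shows that its exponent is
at least $\phi(\theta')-\delta$.

\emph{Missing the deadline once late.} Suppose that (\ref{eq:miss})
holds and that the current run of late frames began at $p$. Frame $p-1$
is not late and frames $p,\dots,n$ are not clear, so
$D_n\ge A_{p-1-d_1}+S_n-S_p$. It follows that $i:=n-p-d_2\ge0$ and
\[
S_n-S_p<B_p(i)+\bar AL.
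\]
Given $\F_{pL}$, all this has probability at most
\[
G_{p,n}=\begin{cases}
C\exp\{-\sum_jw_jV_j\},&i\le Hd_2,\\
C\exp\{\theta_0B_p(i)-\theta_0cLi\},&i>Hd_2.
\end{cases}
\]
Indeed, in the first case (\ref{eq:mode}) gives the bound
$\min\{1,Ce^{-\max_jV_j}\}$, and
$\max\{0,\max_jV_j\}\ge\sum_jw_jV_j$. The second case follows from
(\ref{eq:all}).

In the second case $\E G_{p,n}\le Ce^{-\beta LHd_2}\le Ce^{-vLd_2}$. In
the first case, sum over all possible minimizers $i_1,\dots,i_k$ in
$V_1,\dots,V_k$. For a fixed choice let $K_r=\{j:i_j\ge r\}$. The
frames have independent arrivals, so the corresponding term has
expectation $e^{-d_2\sum_jw_j\psi(\theta_j)}$ times
\[
\prod_{r=1}^{Hd_2}\exp\Big\{L\Lambda\Big(\sum_{j\in K_r}w_j\theta_j\Big)
-\sum_{j\in K_r}w_j\psi(\theta_j)\Big\}.
\]
By (\ref{eq:subset}), each factor is at most $e^{L\delta}$. So in both
cases
\begin{equation}\label{eq:G}
\E G_{p,n}\le Cd^k\exp\{-Ld_2(v-(H+1)\delta)\}.
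\end{equation}

\emph{Combining the bounds.} On the event (\ref{eq:miss}) there are
$m<q\le p\le n$ as above. The variable $F_{m,q}$ depends on arrivals in
frames up to $q-d_1$, and $G_{p,n}$ on arrivals in frames after
$p-d_1$. They are independent. Each triple $(m,q,p)$ therefore has
probability at most $\E F_{m,q}\,\E G_{p,n}$.

By (\ref{eq:long}), the case $n-m>Hd/L$ contributes at most
$Ce^{-\beta Hd}$. Otherwise there are $O(d^2)$ pairs $(q,p)$. Thus
(\ref{eq:F}), (\ref{eq:G}) and the choice of $H$ give
\[
J(h)\ge(1-\epsilon)(\phi(\theta')-\delta)+\epsilon(v-(H+1)\delta).
\]
Let $\delta\downarrow0$ and then $\theta'\uparrow\theta^*$. The integer
$H$ depends on neither.
\end{IEEEproof}

\subsection{Upper Bounds for Arbitrary Policies}
In this subsection $\F_t$ also contains the seed, and the collision
constraints are ignored. The first lemma says that if no single QoS
parameter protects a concave demand curve, then no adaptive policy
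protects it either.

\begin{lemma}\label{lem:cross}
Let $U,V\ge0$. Let $f:[0,\infty)\to[0,\infty)$ be continuous, concave,
nondecreasing, and constant on $[U,\infty)$. Suppose that
\begin{equation}\label{eq:cross}
\min_{0\le u\le U}\big[(1+u)\phi(\theta)-\theta f(u)\big]\le V
\quad\forall\theta\ge0.
\end{equation}
Fix $\epsilon>0$. For all large $d$, uniformly in the policy and in
$t$, the following has probability at least $e^{-(V+\epsilon)d}$ given
$\F_t$: for some $n\in[d,(2+U)d]$,
\[
S(t,t+n]\le d\,f(n/d-1)+\epsilon d.
\]
\end{lemma}

\begin{IEEEproof}
Put $V_1=V+\epsilon/3$. Let $\mathcal C$ be the set of pairs
$(\mu,\rho)$ such that, for some $u\in[0,U]$,
\begin{equation}\label{eq:C}
\mu\le\frac{f(u)}{1+u},\qquad\rho\le\frac{V_1}{1+u}.
\end{equation}
This set is convex, because $zf(1/z-1)$ is concave in $z=1/(1+u)$. Let
$U'$ maximize $f(u)/(1+u)$ on $[0,U]$. The superlevel sets of this
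ratio are intervals, so it is nondecreasing on $[0,U']$. Restricting
(\ref{eq:C}) to $u\le U'$ does not change $\mathcal C$. By
(\ref{eq:cross}), we can fix $L$ so large that
\begin{equation}\label{eq:supp}
\max_{\mathcal C}(\theta\mu+\rho)\ge\phi(\theta)+\frac{\log(1/\kappa)}{L}
\quad\forall\theta\ge0.
\end{equation}

Split the time after $t$ into blocks of $L$ slots. Let $P$ be the
conditional law of the service $W$ in a block, given the past. We claim
that some law $Q\ll P$ satisfies
\begin{equation}\label{eq:Q}
L^{-1}\big(\E_QW,\ \mathrm{KL}(Q\|P)\big)\in\mathcal C,
\end{equation}
where $\mathrm{KL}$ is relative entropy. Let $\mathcal D$ be the set of
pairs that dominate the left side for some $Q\ll P$. It is convex. The
set $\mathcal D-\mathcal C$ is a compact set plus the nonnegative
quadrant, so it is closed. If the claim failed, there would be
$\theta,s\ge0$ with
$\min_{\mathcal D}(\theta\mu+s\rho)>\max_{\mathcal C}(\theta\mu+s\rho)$.
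The case $s=0$ is impossible because $P(W=0)>0$. For $s=1$, the Gibbs
variational formula shows that the left side equals
$-L^{-1}\log\E_Pe^{-\theta W}$. This contradicts (\ref{eq:lower}) and
(\ref{eq:supp}), and proves the claim.

Only finitely many laws $P$ occur, since there are finitely many states
and deterministic $L$-slot rules. Fix one $Q$ for each, and change the
measure by the factor $Q(W)/P(W)$ in each block. At a block end $t+n$,
let $M(n)$ and $K(n)$ be the sums so far of $\E_QW$ and
$\mathrm{KL}(Q\|P)$. Under the new measure, the service and the log
likelihood ratio differ from $M$ and $K$ by martingales with bounded
increments. By Kolmogorov's inequality, for large $d$ both differences
stay within $\epsilon d/3$ for all $n\le(2+U)d$ with probability at
least $1/2$.

Stop at the first block end with $K(n)\ge V_1d$ or $n\ge(1+U')d$. Each
block adds at most $V_1L$ to $K$, so $K(n)\le V_1(d+L)$. By convexity,
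$(M(n),K(n))/n$ satisfies (\ref{eq:C}) for some $u\le U'$. Either
stopping condition then implies $1+u\le n/d$. Put
$u'=\min\{n/d-1,U'\}\ge u$. Since $n\le(1+u')d+L$,
\[
M(n)\le\frac{nf(u')}{1+u'}\le d\,f(n/d-1)+Lf(U).
\]
So the event of the lemma occurs whenever both differences are within
$\epsilon d/3$ at the stopping time. Undoing the change of measure at
that time, its probability is at least
$\frac12e^{-V_1(d+L)-\epsilon d/3}$.
\end{IEEEproof}

We next construct the traffic pattern to which Lemma~\ref{lem:cross}
will be applied. Let $I$ be the Legendre transform of $\Lambda$, so
that $I(\Lambda'(x))=x\Lambda'(x)-\Lambda(x)$.

\begin{lemma}\label{lem:dual}
For every $J>J^*$ there are $U,V,f$ satisfying the hypotheses of
Lemma~\ref{lem:cross}, with $f$ piecewise linear, $f(0)=0$, and
\[
V+\int_0^UI(f'(u))\,du<J.
\]
\end{lemma}

\begin{IEEEproof}
Fix a small $\eta>0$. Let $\theta_1>\dots>\theta_k$ be those numbers
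$\eta(1+\eta)^m$, $m=0,1,\dots$, at which $\EB>a$. This list is finite
and nonempty. For $w\ge0$ put
\[
x_j=\sum_{i\le j}w_i\theta_i,\qquad y_j=\sum_{i\le j}w_i\phi(\theta_i).
\]
Consider the convex program of maximizing $y_k$ subject to
$\sum_iw_i\le1$ and $\Lambda(x_j)\le y_j$ for all $j$.

These $k$ constraints imply all of (\ref{eq:subset}). To see this, join
the origin and the points $(x_j,y_j)$ by a polygon. It lies on or above
$\Lambda$, since $\Lambda$ is convex. Its slopes $\EB(\theta_j)$ are
nondecreasing, so the sum of any subset of its edges lies on or above
the polygon. The optimal value of the program is therefore at most
$J^*$.

Small equal weights satisfy all constraints strictly, since
$\EB(\theta_j)>\Lambda'(0)$. So at an optimal $w$ there are
Kuhn--Tucker multipliers $t_1,\dots,t_k,V_0\ge0$ \cite[Sec.~28]{Rock}.
They satisfy
\begin{equation}\label{eq:kkt}
\Big(1+\sum_{j\ge i}t_j\Big)\phi(\theta_i)
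-\theta_i\sum_{j\ge i}t_j\Lambda'(x_j)\le V_0
\end{equation}
for all $i$, with equality when $w_i>0$. They also satisfy
$t_j(y_j-\Lambda(x_j))=0$ and $V_0(1-\sum_iw_i)=0$. Multiplying
(\ref{eq:kkt}) by $w_i$ and summing gives
\begin{equation}\label{eq:val}
V_0+\sum_{j=1}^kt_jI(\Lambda'(x_j))=y_k\le J^*.
\end{equation}

We read the multipliers as durations. Take segments of length $t_j$ and
slope $\Lambda'(x_j)$, $1\le j\le k$. Add one segment of slope
$\Lambda'(\eta)$ and length $t_0=a/(\Lambda'(\eta)-a)$. Since
$\Lambda(\eta)\ge a\eta$, we have $t_0I(\Lambda'(\eta))\le a\eta$. Let
$f$ start at zero, follow these segments in order of decreasing slope,
and stay constant after their total length $U$. We check
(\ref{eq:cross}) with $V=(1+\eta)V_0+\bar R\eta$ in three cases.
\begin{itemize}
\item If $\theta<\eta$, take $u=0$.
\item If $\EB(\theta)\le a$, take $u=U$. All slopes are at least $a$,
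and the extra segment gives $f(U)\ge a(1+U)$.
\item Otherwise $\theta_i\le\theta<(1+\eta)\theta_i$ for some $i$. Take
$u=\sum_{j\ge i}t_j$. Then $f(u)\ge\sum_{j\ge i}t_j\Lambda'(x_j)$, and
$\phi(\theta)\le(\theta/\theta_i)\phi(\theta_i)$. Multiplying
(\ref{eq:kkt}) by $\theta/\theta_i$ gives the bound.
\end{itemize}
By (\ref{eq:val}),
$V+\int_0^UI(f')\le(1+\eta)J^*+(\bar R+a)\eta$. This is less than $J$
for small $\eta$.
\end{IEEEproof}

\begin{lemma}\label{lem:conv}
$J(\infty)\le J^*$.
\end{lemma}

\begin{IEEEproof}
Let $J>J^*$ and take $U,V,f$ from Lemma~\ref{lem:dual}. Fix
$\epsilon>0$, $m=\lceil3\epsilon d\rceil$ and any $t\ge m$. Consider
the event that each of the $m$ slots ending at $t$ has an arrival, and
that
\[
A(t,t+n]\ge d\,f(n/d)-\epsilon d\quad\forall n\ge0.
\]
Mogulskii's theorem \cite[Thm.~5.1.2]{DZ} states that the rescaled
partial sums of bounded i.i.d. variables satisfy a large deviation
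principle in the uniform norm, with rate $\int I(f')$. So this event
has probability at least
$\exp\{-d\int_0^UI(f')-O(\epsilon d)-o(d)\}$.

Given the arrivals, those $m$ slots offer no service with probability
at least $\kappa^m$, and then $D(t)\le A(t)-m$. If the event of
Lemma~\ref{lem:cross} follows, then for some $n\in[d,(2+U)d]$,
\begin{align*}
D(t+n)&\le A(t)-m+d\,f(n/d-1)+\epsilon d\\
&<A(t+n-d).
\end{align*}
Hence under every policy, a miss occurs in a window of $O(d)$ slots
after $t$ with probability at least $e^{-(J+O(\epsilon))d-o(d)}$. This
holds for all $t\ge m$, so a union bound gives the same exponential
lower bound on $P_d(\pi)$. Let $\epsilon\downarrow0$ and
$J\downarrow J^*$.
\end{IEEEproof}

\begin{lemma}\label{lem:other}
Every fixed policy has exponent at most $\JEB$. Also,
$J(0)\le\hat\phi(\theta^*)$.
\end{lemma}

\begin{IEEEproof}
Fix $\theta>\theta^*$ and write $\Lambda=\Lambda(\theta)$. Choose $L$
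with $\kappa e^{L(\Lambda-\phi(\theta))}\ge2$. In this proof
$n,\tau,b,b_0$ are multiples of $L$.

Suppose that a fixed policy has exponent larger than some $J>\Lambda$.
Then there is $C>1$ with $P_b(\pi)<Ce^{-Jb}$ for all $b$. Fix $\tau$
and $b_0$. If $S(t,t+\tau+b]<A(t,t+\tau]$, then deadline $b$ is missed
at time $t+\tau+b$. So for large $t$ this event has probability at most
$Ce^{-Jb}$, simultaneously for all $b\le b_0$. Let $T$ be the first
$b\in\{L,\dots,b_0\}$ at which it fails, and let $T=b_0$ if there is
none.

By (\ref{eq:lower}), $2^{-n/L}e^{n\Lambda-\theta S(t,t+n]}$ is a
submartingale for $(\F_{t+n})$. Stop it at $n=\tau+T$. Multiply by
$e^{\theta A(t,t+\tau]-\tau\Lambda}$, which is $\F_t$-measurable and
has mean one. This gives
\begin{align*}
2^{\tau/L}&\le\E\,e^{T\Lambda+\theta(A(t,t+\tau]-S(t,t+\tau+T])}\\
&\le C\sum_{b\ge L}e^{b\Lambda-J(b-L)}
+Ce^{\theta\bar A\tau-(J-\Lambda)b_0}.
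\end{align*}
The sum is finite and does not depend on $\tau$. Letting $b_0\to\infty$
and then $\tau\to\infty$ gives a contradiction. The first claim follows
as $\theta\downarrow\theta^*$.

Now consider a causal policy. Choose a line
$V+s\vartheta\ge\phi(\vartheta)$ on $\vartheta\ge0$ with
$V+s\theta^*=\hat\phi(\theta^*)$. Then $V,s\ge0$. Put
$\Delta_n=A(t,t+n]-S(t,t+n]$ and $z=(s+\epsilon)d$. The arrivals in a
block are independent of everything that happened before it. So by
(\ref{eq:lower}), $2^{-n/L}e^{\theta\Delta_n}$ is a submartingale for
the filtration that omits future arrivals. Stopping at the first
multiple $T$ of $L$ with $\Delta_T>z$ gives
\[
1\le e^{\theta(z+\bar AL)}\Pr[T\le n]+2^{-n/L}e^{\theta z}.
\]
Thus $\Pr[T\le n]\ge\frac12e^{-\theta(z+\bar AL)}$ for some $n=O(d)$.

At time $t+T$ the backlog exceeds $z$. Apply Lemma~\ref{lem:cross} at
that time with $U=0$ and $f\equiv s$. With conditional probability at
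least $e^{-(V+\epsilon)d}$, the next $d$ slots carry at most $z$
packets, and the deadline is missed. A union bound over the $O(d)$
values of $T$ gives $J(0)\le V+\epsilon+\theta(s+\epsilon)$. Let
$\epsilon\downarrow0$ and $\theta\downarrow\theta^*$.
\end{IEEEproof}

\subsection{Structural Properties of Feasible Mixtures}

\begin{lemma}\label{lem:struct}
We have $\JEB\le J^*\le2\JEB$. Moreover, $J^*=\JEB$ if and only if
condition (c) of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{IEEEproof}
The single point $\theta^*$ with weight one is feasible, so
$J^*\ge\JEB$. For a feasible mixture and a set $K$, write $w_K$, $x_K$
and $y_K$ for the sums over $K$ of $w_j$, $w_j\theta_j$ and
$w_j\phi(\theta_j)$.

Take $K=\{j:\theta_j>\theta^*\}$. Then
\[
\Lambda(x_K)\le y_K\le x_K\EB(\theta^*)=x_K\Lambda(\theta^*)/\theta^*.
\]
Strict convexity gives $x_K\le\theta^*$, so $y_K\le\JEB$. The other
indices contribute at most $\phi(\theta^*)=\JEB$. Hence
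$J^*\le2\JEB$.

Suppose that (c) holds with the line $V+s\theta$, so that
$V+s\theta^*=\JEB$. The point $\theta^*$ is interior to $\Theta$, the
function $\phi$ is nondecreasing, and $\EB$ is nonincreasing. Therefore
$0\le s\le\EB(\theta^*)<\lambda$ and $V\ge0$. Now take
$K=\{j:\theta_j\in\Theta\}$. The tangent to $\Lambda$ at $\theta^*$
gives
\[
\JEB+\lambda(x_K-\theta^*)\le\Lambda(x_K)\le y_K\le w_KV+sx_K.
\]
Eliminating $x_K$ yields
\begin{equation}\label{eq:yK}
y_K\le\JEB-(1-w_K)\frac{\lambda V}{\lambda-s}.
\end{equation}
Every index has $\EB(\theta_j)>a$. So an index $j\notin K$ has
$\EB(\theta_j)\ge\lambda$. Then $\theta_j\le\theta_-:=\inf\Theta$, and
continuity gives $\lambda\theta_-=\phi(\theta_-)\le V+s\theta_-$. Hence
$\phi(\theta_j)\le\lambda\theta_-\le\lambda V/(\lambda-s)$. Together
with (\ref{eq:yK}), this bounds the value of the mixture by $\JEB$.

Suppose that (c) fails. Then some chord passes above
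$(\theta^*,\phi(\theta^*))$. That is, there are
$\theta_1<\theta^*<\theta_2$ in $\Theta$ and $p\in(0,1)$ with
$p\theta_1+(1-p)\theta_2=\theta^*$ and
$p\phi(\theta_1)+(1-p)\phi(\theta_2)>\JEB$. Give the points
$\theta_1,\theta_2,\theta^*$ the weights $\eta p$, $\eta(1-p)$,
$1-\eta$. This mixture has value $v>\JEB$, and it satisfies
(\ref{eq:subset}) for the full set. Let $K$ be a nonempty subset of
$\{1,2\}$. Then $x_K$ and $y_K$ are proportional to $\eta$, and
$ax_K<y_K<\lambda x_K$. So for small $\eta$,
\begin{align*}
\Lambda(x_K)&=ax_K+O(\eta^2)\le y_K,\\
\Lambda(\theta^*-x_K)&=\JEB-\lambda x_K+O(\eta^2)\le v-y_K.
\end{align*}
These are the constraints for $K$ and for its complement. The mixture
is feasible, and $J^*>\JEB$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Lemmas~\ref{lem:ach} and~\ref{lem:other}. If a
feasible mixture has value $v$, then Lemma~\ref{lem:ach} with
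$\epsilon\uparrow1$ gives $J(h)\ge v$ for all $h\ge H$. Since $J(h)$ is
nondecreasing in $h$, Lemma~\ref{lem:conv} completes part 2. Part 3
follows from parts 1 and 2 and Lemmas~\ref{lem:other}
and~\ref{lem:struct}.

In part 4, (b) and (c) are equivalent by Lemma~\ref{lem:struct}, and
(b) implies (a) by part 3. If (b) fails, some feasible mixture has
value $v>\JEB$. Lemma~\ref{lem:ach} with $h=0$ then gives
\[
J(0)\ge\JEB+\frac{v-\JEB}{1+H}>\JEB,
\]
so (a) fails.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:dich}]
A concave $\phi$ satisfies (c). Otherwise let $(\theta_1,\theta_2)$ be
a maximal open interval on which $\hat\phi>\phi$, and fix $\bar\theta$
in it. The envelope $\hat\phi$ is affine on this interval. Its slope is
positive, because
$\hat\phi(\theta_1)=\phi(\theta_1)\le\phi(\bar\theta)<\hat\phi(\bar\theta)$.
Since $\phi$ is bounded, $\theta_2<\infty$. Since $\EB$ is
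nonincreasing, $\theta_1>0$.

In each slot let a batch of $b$ packets arrive with probability
$(e^{\phi(\bar\theta)}-1)/(e^{b\bar\theta}-1)$. Then
$\Lambda(\bar\theta)=\phi(\bar\theta)$. As $b\to\infty$, we have
$a\to0$ and $\Lambda(\theta)\to0$ for each $\theta\in(0,\bar\theta)$.
So for large $b$, (A2) holds and $\theta^*=\bar\theta$.

Take the probability weights on $\theta_1,\theta_2$ with mean
$\bar\theta$. This mixture has value $\hat\phi(\theta^*)$, and for
large $b$ it satisfies (\ref{eq:subset}) strictly for every nonempty
$K$. Moving a little weight to $\theta_2$ keeps it feasible and raises
its value. Hence $J^*>\hat\phi(\theta^*)\ge J(0)$, and
Theorem~\ref{thm:main}(4) gives $J(0)>\JEB$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}
Both examples have two memoryless channels, of which one is sensed in
each slot. We take $\gamma_i>1$, so the collision constraints do not
bind. Then $\phi=\max\{\phi_1,\phi_2\}$, where
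$\phi_i(\theta)=-\log\E e^{-\theta R_t}$ on channel $i$.

The gain does not require extreme parameters. Let channel 1 carry three
packets with probability $1/2$, and let channel 2 carry one packet with
probability $0.9$. With $z=e^{-\theta}$, the equation $\phi_1=\phi_2$
becomes $(z-1)(z^2+z-0.8)=0$. It has a simple root at
$\theta\approx0.645$, where the slope of $\phi$ jumps upward. Condition
(c) therefore fails for every arrival law whose $\theta^*$ is this
root. Bernoulli arrivals of rate approximately $0.825$ are one such law.

The second example shows that the factor two is sharp.

\begin{theorem}\label{thm:sharp}
For every $\eta\in(0,1/4)$ there are two memoryless channels and an
arrival law, satisfying (A1) and (A2), with $\JEB\le1$ and
$J(0)\ge2-7\eta$.
\end{theorem}

\begin{IEEEproof}
Channel 1 carries $M$ packets with probability $1-e^{-1}$. Channel 2
carries one packet with probability $1-e^{-M}$. Otherwise they carry
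nothing. A batch of $M$ packets arrives with probability
$(e-1)/(e^M-1)$. Then $\Lambda(1)=1\ge\phi(1)$, so $\theta^*\le1$ and
$\JEB\le1$. Choose $M$ so large that (A2) holds, $M\eta\ge3$,
$\Lambda(1-\eta)\le\eta$, and both $\phi_1(\eta)$ and $\phi_2(1-2\eta)$
are at least $1-3\eta$.

Call slot $m$ clear if $D(m)=A(m-1)$. After a clear slot $m$, use
channel 2 until the first $p\ge m$ with $A(p)-D(p)>(1-\eta)d$. From
slot $p+1$ use channel 1. Restart at each clear slot.

Suppose that the deadline is missed at time $n$, and let $m$ be the
last clear slot. Then $D(n)=A(m-1)+S(m,n]$, so $n-m\ge d$. If no switch
occurred at any $p\in[m,n)$, the backlog at time $n-d$ was at most
$(1-\eta)d$. Channel 2 then failed in more than $\eta d$ of the last
$d$ slots. This has probability at most $2^de^{-M\eta d}\le e^{-2d}$.

Otherwise, for some $p\in[m,n)$,
\begin{align*}
A(m-1,p]-S(m,p]&>(1-\eta)d,\\
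A(m-1,n]-S(p,n]&>0,
\end{align*}
where the first service term comes from channel 2 and the second from
channel 1. Add these inequalities with weights $1-2\eta$ and $\eta$.
Each arrival has total weight at most $1-\eta$. For fixed $m$ and $p$,
the Chernoff bound on their probability is therefore at most
\[
\exp\{\eta(n-m+1)-(1-3\eta)(n-m)-(1-3\eta)d\}.
\]
Summing over $p$ and over $n-m\ge d$ gives $O(d)\,e^{-(2-7\eta)d}$.
\end{IEEEproof}

\section{Conclusions}
For a single secondary user with bounded, nonconstant i.i.d. traffic,
and under (A1) and (A2), effective bandwidth gives the best delay
exponent of policies that do not depend on the deadline. Once the
deadline is known, it remains optimal exactly when the supporting line
condition holds. Otherwise a causal policy gains by choosing its QoS
parameter after inspecting the packets about to fall due, and the
worst-case ratio of exponents is two. With arrivals known in advance,
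the optimal exponent is the mixture formula (\ref{eq:Jstar}). The exact
causal exponent when the condition fails remains open, as do the
versions with correlated traffic and with several secondary users.

\end{document}
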